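# TESTING FOR EFFICIENCY WHEN INVESTMENT IS IRREVERSIBLE

Claude

*Autonomous unpublished manuscript*

## Undecidability with Many Capital Goods

This paper asks whether a program can be tested for efficiency when there are several capital goods and installed capital cannot be consumed. The technology is stationary, smooth and strictly concave. A complete price characterization, which yields a finite test, is obtained for interior programs that are periodic, or that are eventually periodic and invest at every date of their cycle. For eventually periodic programs in general, no test exists. With a fixed but large number of capital goods their efficiency is undecidable, even when strictly positive competitive prices are supplied. For stationary Markov programs, with the number of goods unrestricted, the problem is $\Pi^0_2$-complete.

## 1. Introduction

A long-standing aim of capital theory is a criterion that tells, from the quantities and prices along a program, whether the program is efficient. We show that this aim cannot be met once there are many capital goods and investment in them is irreversible. The obstacle appears with a single output, a common rate of depreciation, an unchanging concave technology, and a program that repeats a finite cycle after a short transition.

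We first recall the positive results. With one good and reversible investment, Cass and Yaari (1971) identify efficiency with maximization of the value of consumption. Cass (1972) shows, under curvature conditions, that a program with present-value prices $p_t$ is efficient exactly when $\sum 1/p_t$ diverges. Benveniste (1976) carries this criterion to many goods, and Dognini (2026) gives a recent treatment under local assumptions. Tests for stochastic economies are developed by Abel, Mankiw, Summers and Zeckhauser (1989), Zilcha (1990), and Bloise and Reichlin (2023).

For one irreversible capital good, Mitra (1978) obtains a complete criterion. Mitra and Ray (1983) begin the corresponding duality theory, pricing installed capital separately from output. Their Example 3.1 is an efficient program that fails to maximize value at the traditional prices. It is eventually periodic, and it *pauses*: gross investment is zero at regular intervals. We study the same kind of program, with their prices, when there are many capital goods.

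There are three main results.

(a) An interior program that is periodic, or eventually periodic with no pause in its cycle, is efficient if and only if it has bounded, eventually geometric prices from every date (Theorem 3.1). For rational data this can be checked by a finite calculation.

(b) If a transition and pauses are both allowed, no algorithm decides efficiency (Theorem 5.1). This holds with a fixed number of goods and a fixed period, among programs that come with explicit positive competitive prices.

(c) For stationary Markov programs with any number of goods, efficiency is $\Pi^0_2$-complete (Theorem 6.1). It is thus exactly as hard as deciding whether a Turing machine halts on every input. Neither efficiency nor inefficiency always has a finite certificate, and the loss from inefficiency cannot be approximated by an algorithm.

Applied to eventually geometric data, a series test such as Cass's is a finite calculation. By (b), no refinement that keeps this feature can be complete.

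Results (b) and (c) both rest on Theorem 4.1. It shows that pauses allow the no-arbitrage conditions of a smooth economy to reproduce a prescribed recursive system of linear relations between non-negative vectors. Such systems are studied in computer science as linear constraint loops; see Ben-Amram, Genaim, Ouaknine and Worrell (2025). Without initial conditions, their termination over the reals has recently been shown decidable (arXiv:2612.11770 and 2612.20477), which parallels (a). We need a system with an initial condition, and construct it in Lemma 5.1. For (c) we use a theorem of Chadha, Sistla and Viswanathan (2013) on probabilistic automata. Blondel and Tsitsiklis (2000) used such automata in a similar spirit for matrix products.

The economies in (b) and (c) are specially constructed and have many goods. Nothing is claimed about generic economies, or about the least number of goods required.

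## 2. The feasible set

There are $n$ capital goods and one output, which can be consumed or turned into any capital good, unit for unit. A fraction $\delta\in(0,1)$ of each stock survives a period. Write $\mathbf 1$ for a vector of ones and $|\cdot|$ for the sum norm. Output is given by a function $g$ on $\Omega=\{x\in\mathbb R^n_+:\mathbf 1\cdot x\le \bar X\}$, satisfying

(T.1) $g$ is twice continuously differentiable, $g(0)=0$, and $\nabla g\gg0$ on $\Omega$;

(T.2) the Hessian of $g$ is negative definite on $\Omega$;

(T.3) $g\le(1-\delta)\bar X$ on $\Omega$.

A *feasible program* from $x_0\in\Omega$ is a sequence $\langle x_t\rangle$ with

$$z_t=x_t-\delta x_{t-1}\ge0,\qquad c_t=g(x_{t-1})-\mathbf 1\cdot z_t\ge0,\qquad t\ge1. \tag{2.1}$$

By (T.3) it stays in $\Omega$. It is *inefficient* if some feasible program from $x_0$ *dominates* it, that is, has $c'_t\ge c_t$ for all $t$ with at least one strict inequality. Otherwise it is *efficient*. Date $t$ is a *pause* if $z_t=0$.

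The program being tested will always take finitely many values, all interior to $\Omega$. Comparison programs are unrestricted. A program is *eventually periodic* if $x_{t+N}=x_t$ for all $t\ge\tau$, and *periodic* if $\tau=0$. The data are *rational* if $g$ is a polynomial with rational coefficients and $\delta$, $\bar X$ and the stocks are rational. We use the theorem of Tarski (1951) that first-order statements about real polynomial inequalities with rational coefficients are decidable. In particular, (T.1)–(T.3) can be checked for rational data.

Put $a_t=\nabla g(x_{t-1})$. A *price path* on an interval of dates $[s,T]$ or $[s,\infty)$ consists of output prices $p_t\ge0$ and capital prices $r_t\in\mathbb R^n_+$ such that, throughout the interval,

$$r_{t-1}=p_ta_t+\delta r_t, \tag{2.2}$$

$$r_t\le p_t\mathbf 1,\qquad r^i_t=p_t\ \text{ if } z^i_t>0. \tag{2.3}$$

At $t=s$, (2.2) merely defines $r_{s-1}$. These are the competitive conditions of Mitra and Ray (1983), in differential form for $n$ goods. They imply, for a constant $C$,

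$$p_{t+1}\le Cp_t,\qquad |r_t|\le Cp_{t+1}. \tag{2.4}$$

The first lemma combines their value inequality with the argument of Cass (1972).

**Lemma 2.1.** *Let $\langle x'\rangle$ be feasible and let $(p,r)$ be a price path for $\langle x\rangle$ on $[s,\infty)$. Put $e_t=x'_t-x_t$ and $V_t=-r_t\cdot e_t$.*

*(a) There is $\kappa>0$ such that $V_t-V_{t-1}\ge p_t(c'_t-c_t)+\kappa p_t|e_{t-1}|^2$ for $t\ge s$.*

*(b) Suppose that $c'\ge c$, that $s$ is the first date with $e_s\neq0$, and that $p_s>0$. Then $V_t>0$ for all $t>s$, and $\langle p_t\rangle$ is unbounded.*

*Proof.* By (T.2), for some $\kappa>0$,

$$c'_t-c_t\le a_t\cdot e_{t-1}-\kappa|e_{t-1}|^2-\mathbf 1\cdot(z'_t-z_t).$$

By (2.3), $p_t\mathbf 1\cdot(z'_t-z_t)\ge r_t\cdot(e_t-\delta e_{t-1})$. Now (2.2) gives (a).

In (b) we have $z_s\ne0$, since otherwise $z_s'=e_s\neq0$ and $c'_s<c_s$. Hence $r_s\ne0$, and $p_{s+1}>0$ by (2.4). As $V_{s-1}=0$, part (a) gives $V_t\ge V_{s+1}>0$ for $t>s$. Since $V_t\le Cp_{t+1}|e_t|$, it also gives

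$$V_{t+1}-V_t\ge\kappa V_{s+1}^2/(C^2p_{t+1}),\qquad t>s.$$

If $p$ were bounded, $V$ would be bounded and would also tend to infinity. ∎

A *variation* is a bounded sequence $e_t\in\mathbb R^n$, with $e_0=0$, such that $e^i_t\ge\delta e^i_{t-1}$ whenever $z^i_t=0$. Its first-order *gains* are

$$\gamma_t=a_t\cdot e_{t-1}-\mathbf 1\cdot(e_t-\delta e_{t-1}).$$

**Lemma 2.2.** *Suppose that a variation satisfies $\gamma_t\ge\kappa'|e_{t-1}|^2$ for all $t$, where $\kappa'>0$. Then for small $\lambda>0$ the program $\langle x+\lambda e\rangle$ is feasible, and its consumption is at least $c_t+\lambda\gamma_t/2$.*

*Proof.* The stocks are interior and the positive investments take finitely many values. So, for small $\lambda$, the new stocks lie in $\Omega$ and the new investments are non-negative. By Taylor's theorem, consumption changes by at least $\lambda\gamma_t-C'\lambda^2|e_{t-1}|^2$ for a constant $C'$. ∎

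**Lemma 2.3.** *Suppose that $\sum_s^Tp_tb_t\le0$ for every price path on $[s,T]$. Then there is a variation that vanishes before $s$, has $\gamma_t\ge b_t$ on $[s,T]$, and has $e_t=\delta^{t-T}e_T\ge0$ for $t\ge T$.*

*Proof.* Attach multipliers $p_t\ge0$ to the inequalities $\gamma_t\ge b_t$. Attach multipliers $w^i_t\ge0$ to the constraints on a variation, with $w_t^i=0$ if $z_t^i>0$, and a non-negative multiplier to $e_T\ge0$. Put $r_t=p_t\mathbf 1-w_t$. The weighted sum of the left-hand sides vanishes identically in $e$ exactly when $(p,r)$ is a price path and $r_T$ is the last multiplier. Farkas' lemma gives the result. ∎

## 3. Bounded prices and efficiency

**Theorem 3.1.** *Let $x_{t+N}=x_t$ for $t\ge\tau$. Suppose that either $\tau=0$, or there is no pause after date $\tau$. Then the program is efficient if and only if, for each $s=1,\dots,\tau+N$, there are $\theta\in[0,1]$ and a price path on $[s,\infty)$ with $p_s>0$ and*

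$$(p_{t+N},r_{t+N})=\theta\,(p_t,r_t),\qquad t\ge\max(s,\tau+1). \tag{3.1}$$

*Proof (Sufficiency).* Shifting by whole periods gives a bounded price path with $p_s>0$ from every date $s$. Lemma 2.1(b) excludes a dominating program.

*(Necessity, $\tau=0$).* Suppose that the condition fails at $s$. Divide the dates from $s$ on into periods $k=0,1,\dots$ of length $N$. For a price path, let $U_k$ list its prices in period $k$, and let $W_k=W(U_k)$ be the sum of its output prices there. The pairs $(U,U')$ that form a price path over two consecutive periods make up a closed convex cone $\mathcal C$. By (2.4), its section $W(U)=1$ is compact.

By hypothesis, $\mathcal C$ contains no $(U,\theta U)$ with $U\neq0$ and $0\le\theta\le1$. Compactness therefore gives $\underline\theta\in(0,1)$, $\bar\theta>1$ and $M$ such that, on $\mathcal C$,

$$W(U')\ge\underline\theta W(U),\qquad W(U)\le M|U'-\theta U|\quad\text{for }\theta\in[0,\bar\theta].$$

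Apply the second inequality to $\sum_{k=i}^{j-1}\theta^{-k}(U_k,U_{k+1})$. The right side telescopes, so for some $M'>1$,

$$\sum_{k=i}^{j-1}\theta^{-k}W_k\le M'(\theta^{-i}W_i+\theta^{-j}W_j),\qquad\theta\in[\underline\theta,\bar\theta]. \tag{3.2}$$

We claim that, for some $K\geq1$, every price path over periods $0,\dots,K$ has $W_K\ge2W_0$. If not, for each $K$ there is a path with $W_0=1$ and $W_K<2$. For large $K$, (3.2) with $\theta=W_K^{1/K}$ gives $W_k\le4M'$ for all $k\le K$. A limit of these paths is a bounded infinite path with $W_0=1$.

For that path, $\theta_0=\limsup W_k^{1/k}$ lies in $[\underline\theta,1]$. In (3.2) take $\theta>\theta_0$, let $j\to\infty$, and then let $\theta\downarrow\theta_0$. The tails $S_i=\sum_{k\ge i}\theta_0^{-k}W_k$ are then finite and satisfy $S_i\le M'(S_i-S_{i+1})$. So they decay geometrically, contrary to the definition of $\theta_0$. This proves the claim.

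Apply Lemma 2.3 with $b_t=1$ in period $0$, $b_t=-\frac12$ in period $K$, and $b_t=0$ in between. The resulting variation decays geometrically, and its gains after period $K$ are non-negative. Add to it all its forward shifts by whole periods. The sum is a variation that vanishes before $s$ and has $\gamma_t\ge\frac12$ for all $t\ge s$. By Lemma 2.2 the program is inefficient.

*(Necessity, no pauses after $\tau$).* If the program is efficient, so is its periodic tail. The case just proved supplies the required paths for $s>\tau$.

Fix $s\le\tau$. For each $T$ there is a price path on $[s,T]$ with $p_s=1$. Otherwise all such paths would vanish, by (2.4), and Lemmas 2.3 and 2.2 with $b_t=1$ would give inefficiency. By (2.4) we may pass to a limit path on $[s,\infty)$.

For $t>\tau$, $p_t$ is the average of $r^i_t$ over the goods bought at $t$. So (2.2) gives $r_{\tau+1+kN}=Ar_{\tau+1+(k+1)N}$ for a fixed matrix $A$. Every good is bought during the cycle and $a_t\gg0$, so $A$ is strictly positive. By Perron's theorem, $\bigcap_kA^k\mathbb R^n_+$ is a single ray. After $\tau$, the limit path is therefore a non-negative multiple of the path already found for date $\tau+1$, and satisfies (3.1). ∎

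*Remark.* The condition consists of finitely many polynomial inequalities in $\theta$ and the prices up to date $\tau+3N$. For rational data it is decidable.

## 4. Pauses and linear relations

During a pause, the price of output is no longer tied to the price of any capital good. A good held through two runs of pauses must still earn its cost, and this links the prices in the first run to those in the second. The coefficients of the link are marginal products. We now show that they can be chosen to impose prescribed linear relations.

A *scheme* consists of a finite set $Q$ of *modes* and, for each $q\in Q$, a rational subspace $L_q\subset\mathbb R^d\times\mathbb R^d$ containing a non-zero non-negative vector. The *mass* of $(\alpha,\beta)$ is $\mathbf 1\cdot\alpha+\mathbf 1\cdot\beta$. Fix a sequence of modes $q_{-1},q_0,q_1,\dots$.

A *chain from $k_0$* is a sequence $y_k\in\mathbb R^d_+$, $k\ge k_0-1$, with

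$$(y_{k-1},y_k)\in L_{q_k},\qquad |y_{k+1}|\le5|y_k|,\qquad k\ge k_0.$$

Write $M_k=|y_{k-1}|+|y_k|$, and note that $M_{k+1}\le6M_k$.

A *rollover* consists of vectors $h_k\le f_k$ in $\mathbb R^d$, $k\ge0$, with $|h_k|+|f_k|\le C2^{-k}$ for some $C$, such that

$$h_k\cdot\beta-f_{k-1}\cdot\alpha=\Gamma_k\operatorname{mass}(\alpha,\beta)\ \text{ on }L_{q_k},\qquad\text{where }\Gamma_k\ge4^{-k}. \tag{4.1}$$

Here $f_{-1}=0$. Chains will give prices. A rollover will give a way to consume some capital at once and carry the shortfall forward for ever.

**Theorem 4.1.** *Given a rational $\delta\in(0,1)$ and a scheme, one can compute a rational technology with $2d+1$ goods satisfying (T.1)–(T.3), an integer $N$ depending only on $d$ and $\delta$, and rational interior stocks $x(q,i,j)$, for $q\in Q$, $i\in\{0,1\}$ and $0\le j<N$, with the following properties. Call the dates $kN+1,\dots,(k+1)N$ round $k$. For every sequence of modes,*

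$$x_{kN+1+j}=x(q_k,\,k\bmod 2,\,j) \tag{4.2}$$

*defines a feasible program $\langle x_t\rangle_{t\ge0}$. Moreover:*

*(a) Each chain from $k_0\geq0$ generates a price path on $[k_0N+1,\infty)$. In round $k$ we have $p_t\le M_k$, and $p_t>0$ if $M_k>0$. If chains from $k_0$ and their modes converge term by term, their price paths converge date by date.*

*(b) Each rollover generates a variation with $\gamma_t\ge4^{-k}/2$ and $|e_t|\le C'2^{-k}$ in round $k$. The constant $C'$ depends on the rollover only through $C$, and the variation in round $k$ depends only on $k$, $h_k$ and $f_{k-1}$.*

By Lemma 2.2, a rollover therefore allows consumption to be raised at every date.

*Proof. Step 1: Spanning vectors.* Choose an even $m\ge4d$ such that $N=m+1$ satisfies $\delta^N<1/12$. Choose a rational $\eta>0$ with

$$\eta\le1/(52m),\qquad(\delta+\eta)^N\le1/12.$$

For each mode, fix a rational $\ell_0\in L_q$ of mass one. Take a rational basis of the mass-zero part of $L_q$, and pad it with zeros to a list $b_1,\dots,b_{m/2}$. Write $\ell=\operatorname{mass}(\ell)\ell_0+\sum_it_i(\ell)b_i$, with $t_i$ rational and linear.

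For a large integer $B$, list the vectors $\ell_0\pm Bb_i$ as $(\alpha_j,\beta_j)$, $j=1,\dots,m$. List the corresponding functionals $\operatorname{mass}(\ell)/m\pm t_i(\ell)/(2B)$ as $\lambda_j(\ell)$. Each $(\alpha_j,\beta_j)$ has mass one, and

$$\sum_j\lambda_j(\ell)(\alpha_j,\beta_j)=\ell,\qquad\lambda_j(\ell)\ge\frac{\operatorname{mass}(\ell)}{2m}\ \text{ if }\ell\ge0. \tag{4.3}$$

We suppress the dependence on $q$.

*Step 2: Stocks.* There is a good $0$ and two blocks of $d$ goods, numbered $0$ and $1$. In $x(q,i,0)$, block $i$ is called *new* and holds $1$ unit of each good. The other block is called *old* and holds $\delta^N$ units of each good. The stock of good $0$ lies in $[1,2]$. Put $x(q,i,j)=\delta^jx(q,i,0)$. Take the stocks of good $0$ distinct for distinct $(q,i)$, and close enough together that all the totals $\mathbf 1\cdot x(q,i,j)$ are distinct.

Under (4.2), good $0$ and the new block are bought at the first date of each round, and the old block is not. The other $m$ dates are pauses.

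*Step 3: Technology.* Index the stocks as $x_\omega$, where $\omega=(q,i,j)$. In the order (good $0$, new block, old block), set

$$\Delta_{(q,i,j-1)}=(0,\ \delta^{N+1-j}\beta_j,\ -\delta^{1-j}\alpha_j)\quad(1\le j\le m),\qquad\Delta_{(q,i,m)}=0.$$

Let $E_\omega$ be the Lagrange polynomial equal to one at $\mathbf 1\cdot x_\omega$ and zero at the other totals. Put

$$\psi(x)=-x\cdot x+\sum_\omega E_\omega(\mathbf 1\cdot x)^2\,(\Delta_\omega+2x_\omega)\cdot(x-x_\omega).$$

Then $\nabla\psi(x_\omega)=\Delta_\omega$. Let $X^*$ be the largest total, set $\bar X=3X^*/(1-\delta)$, and define

$$G(X)=2X^*\big[1-(1-X/(2\bar X))^\nu\big],\qquad g(x)=G(\mathbf 1\cdot x)+\varepsilon[\psi(x)-\psi(0)].$$

Take the integer $\nu\geq2$ so large that $G>X^*$ and $G'\le\eta$ at every total. On $[0,\bar X]$ we have $G<2X^*$, $G'>0$ and $G''<0$.

In the second derivative of $\psi$ in a direction $u$, every term except $-2u\cdot u$ has a factor $\mathbf 1\cdot u$. On $\Omega$ that derivative is therefore at most $-u\cdot u+C_1(\mathbf 1\cdot u)^2$, for a constant $C_1$. Hence (T.1)–(T.3) hold for small rational $\varepsilon>0$.

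Take $\varepsilon$ also so small that $\varepsilon|\Delta_\omega|\le\eta$ and $g(x_\omega)>X^*$ for all $\omega$. The last inequality makes (4.2) feasible. All these conditions are decidable, so $\nu$ and $\varepsilon$ can be found by search. We have obtained

$$\nabla g(x_\omega)=a^0_\omega\mathbf 1+\varepsilon\Delta_\omega,\qquad0<a^0_\omega\le\eta. \tag{4.4}$$

*Step 4: Proof of (a).* At the $j$th pause of round $k$, put $p_t=\lambda_j(y_{k-1},y_k)$. These prices sum to $M_k$, and each is at least $M_k/(2m)$. Let $\delta_u=\delta$ if date $u$ is a pause, and $\delta_u=\delta+a^0_u$ otherwise. Define

$$r^0_t=\sum_{s>t,\ s\text{ a pause}}p_sa^0_s\prod_{t<u<s}\delta_u.$$

For $t$ in round $k$,

$$r^0_t\le\eta M_k\Big(1+\sum_{l\ge1}6^l12^{1-l}\Big)=13\eta M_k\le\frac{M_k}{4m}. \tag{4.5}$$

At investment dates put $p_t=r^0_t$, which is positive if $M_k>0$. Then (2.2) holds for good $0$. Now define

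$$r_t=\sum_{s>t}\delta^{s-t-1}p_sa_s.$$

This series converges, is non-negative, and satisfies (2.2). Its component for good $0$ is $r^0_t$, because $\delta^tr^0_t\to0$.

It remains to check (2.3). Since $\varepsilon|\Delta_\omega|\le\eta$, the estimate in (4.5) also gives $|r^i_t-r^0_t|\le M_k/(4m)$. Hence $r_t\le p_t\mathbf 1$ at every pause.

At the first date of round $k$, consider the prices of one block less $r^0_t\mathbf 1$. By (4.3) and (4.4), round $l\ge k$ contributes

$$\varepsilon\delta^{(l-k+1)N}y_l\ \text{ if the block is new in round }l,\qquad-\varepsilon\delta^{(l-k)N}y_{l-1}\ \text{ if it is old.}$$

Each round in which the block is new cancels against the next. So the difference is zero for the block being bought, and is $-\varepsilon y_{k-1}\le0$ for the other. This proves (2.3).

Each term of these series depends on finitely many modes and, linearly, on finitely many $y_k$. The geometric bound in (4.5) gives the continuity assertion.

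*Step 5: Proof of (b).* At the first date of round $k$, let $e_t$ equal $h_k/(\varepsilon\delta^N)$ on the new block and $f_{k-1}/\varepsilon$ on the old block. Choose $e^0_t$ so that $\mathbf 1\cdot e_t=-4^{-k}$. At pauses let $e_t=\delta e_{t-1}$. Since $f_{-1}=0$ and $f_k\ge h_k$, this is a variation, and it has the stated size.

By (4.1) and (4.4), the gain at the $j$th pause of round $k$ is

$$h_k\cdot\beta_j-f_{k-1}\cdot\alpha_j-\delta^{j-1}a^0_t4^{-k}\ge(1-\eta)4^{-k}.$$

The gain at date $1$ is $1$. At the first date of round $k\ge1$ it is

$$4^{-k}-(\delta+a^0_t)\delta^m4^{1-k}\ge\tfrac23\,4^{-k}.\qquad∎$$

## 5. Undecidability: The deterministic case

Fix a Turing machine for which halting on a given input is undecidable. We first express its computation by linear relations.

The proof uses the linear bounds on a product due to McCormick (1976). Tracking a square along a digit expansion is related to the construction of Yarotsky (2017).

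**Lemma 5.1.** *There is a rational subspace $\Lambda\subset\mathbb R^D\times\mathbb R^D$, on which $\mathbf 1\cdot y=\mathbf 1\cdot y'$, with the following property. From each input one can compute a rational subspace $\Lambda_0\subset\mathbb R^D$ such that the machine runs for ever if and only if there is a sequence satisfying*

$$y_k\ge0,\qquad0\ne y_0\in\Lambda_0,\qquad(y_k,y_{k+1})\in\Lambda,\qquad k\ge0. \tag{5.1}$$

*Proof. Step 1: A recursion.* Record the state of the machine in the cell under its head. The next content of each cell is then a function of that cell and its two neighbours. Such a rule can be carried out, up to a shift, in two steps of a rule with two arguments. The first step forms pairs of adjacent symbols, a pair of blanks counting as blank. The second applies the original rule to two overlapping pairs.

We thus have a finite alphabet $\mathcal A$, containing a blank and a halting symbol $\dagger$, and a map $F:\mathcal A^2\to\mathcal A$ that sends two blanks to a blank. The input determines a row $S_J$ that is blank outside $0,\dots,J$. The machine halts exactly when $\dagger$ appears in one of the rows generated by $S_{j+1}(i)=F(S_j(i-1),S_j(i))$.

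Let $u(l)=S_J(i)$ if $l=2^i3^{J-i}$, and let $u(l)$ be blank for all other $l\geq1$. Let $\Phi(a,a',a'')$ be $a$ if $a$ is not blank, and $F(a',a'')$ otherwise. Define

$$\sigma(l)=\Phi\big(u(l),\sigma(l/2),\sigma(l/3)\big),\qquad l\ge1, \tag{5.2}$$

where $\sigma$ is blank at non-integers. By induction, $\sigma(2^i3^j)=S_{i+j}(i)$ for $i+j\ge J$, and $\sigma$ is blank elsewhere. So the machine halts exactly when $\sigma$ takes the value $\dagger$.

*Step 2: Streams.* A *stream* consists of probability vectors $b(l)$ on $\mathcal A$, $l\ge1$, together with numbers $w_a(l)$, $l\ge1$, and $\xi_a(l),\Xi_a(l)$, $l\ge0$, all in $[0,1]$. For each $a\in\mathcal A$, with the subscript omitted, we require

$$4\xi(l-1)=3b(l)+\xi(l),\qquad16\,\Xi(l-1)=9b(l)+6w(l)+\Xi(l),$$

$$b(l)+\xi(l)-1\le w(l)\le\min\{b(l),\xi(l)\}.$$

Call a stream *pure* if every $b(l)$ is a unit vector. Each sequence of symbols has a *canonical* pure stream, given by $\xi(l)=3\sum_{j>l}4^{l-j}b(j)$, $\Xi=\xi^2$ and $w=b\xi$. The symbols of any pure stream are determined by $\xi(0)$, since base-four expansions with digits $0$ and $3$ are unique.

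In any stream, at each position,

$$-\min\{b\xi,(1-b)(1-\xi)\}\le w-b\xi\le\min\{b(1-\xi),(1-b)\xi\}.$$

Averaging the two entries of each minimum with weights $1-b$ and $b$ gives $|w-b\xi|\le b(1-b)$. Also, $R=\Xi-\xi^2$ satisfies

$$16R(l-1)-R(l)=9b(1-b)+6(w-b\xi),$$

with the right side evaluated at $l$. Put $\iota(l)=1-\sum_ab_a(l)^2$ and $I=\sum_{l\ge1}16^{-l}\iota(l)$, so that the stream is pure exactly when $I=0$. Since $R$ is bounded, summation gives

$$3I\le\sum_aR_a(0)\le15I. \tag{5.3}$$

*Step 3: Coupling four streams.* Take streams numbered $0,1,2,3$, and impose the following conditions.

(i) Stream $0$ has the same $\xi(0)$ and $\Xi(0)$ as the canonical stream of $u$. These are computable rationals, since $u$ is eventually blank.

(ii) Streams $1,2,3$ have a common $\xi(0)$ and a common $\Xi(0)$.

(iii) For all $l\ge1$ we have $b^1_\dagger(l)=0$ and, for all $a,a',a''$,

$$b^1_{\Phi(a,a',a'')}(l)\ge b^0_a(l)+b^2_{a'}(l/2)+b^3_{a''}(l/3)-2.$$

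At non-integers, $b$ is the unit vector at the blank.

If the machine runs for ever, the canonical streams of $u,\sigma,\sigma,\sigma$ satisfy these conditions.

Conversely, take any solution. By (i) and (5.3), stream $0$ is pure and carries $u$. The quantity $\rho=1-\max_ab_a$ satisfies $\rho\le\iota\le2\rho$. Applying (iii) to the most likely symbols gives $\rho^1(l)\le\rho^2(l/2)+\rho^3(l/3)$. Hence

$$I^1\le2\sum_{l\ge1}16^{-2l}\iota^2(l)+2\sum_{l\ge1}16^{-3l}\iota^3(l)\le\frac{I^2}8+\frac{I^3}{128}.$$

By (ii) and (5.3), $I^2$ and $I^3$ are at most $5I^1$. Thus $I^1\le\frac{85}{128}I^1$, and all three streams are pure. By (ii) they carry the same sequence. By (iii) that sequence obeys (5.2) and avoids $\dagger$. So the machine runs for ever.

*Step 4: Recursive form.* Let $y_k$ collect the variables at positions $6k+1,\dots,6k+6$ of streams $0$ and $1$, positions $3k+1,\dots,3k+3$ of stream $2$, and positions $2k+1,2k+2$ of stream $3$. Include copies of $\xi$ and $\Xi$ at the preceding position of each stream.

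The stream conditions and (iii) are then constraints within $y_k$, the same for every $k$. The copies link $y_{k+1}$ to $y_k$ by equations, and (i) and (ii) are equations on $y_0$.

Turn the inequalities into equations by adding non-negative slack variables. All the variables are bounded, so one more non-negative variable makes $\mathbf 1\cdot y_k$ equal to a fixed integer $Z>0$. Make the equations homogeneous by replacing the constant $1$ by $\mathbf 1\cdot y_k/Z$, and require $\mathbf 1\cdot y_{k+1}=\mathbf 1\cdot y_k$. This gives (5.1), and only $\Lambda_0$ depends on the input. ∎

**Theorem 5.1.** *Fix a rational $\delta\in(0,1)$. There are integers $n$ and $N$ such that, from each input of the machine, one can compute an $n$-good technology satisfying (T.1)–(T.3) and an interior program of eventual period $2N$, all rational, with the following properties.*

*(a) The program has a computable rational price path on $[1,\infty)$, with all $p_t>0$ and $(p_{t+2N},r_{t+2N})=25(p_t,r_t)$ for $t>N$.*

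*(b) If the machine runs for ever, the program is efficient. It then maximizes the present value of consumption at a second price path, which is strictly positive and summable.*

*(c) If the machine halts, some feasible program has strictly greater consumption at every date.*

*Consequently, no algorithm decides the efficiency of eventually periodic programs with $n$ goods, even when it is given the prices in (a).*

*Proof.* Take $d=D+1$, and write vectors as $Y=(y,\zeta)$ with $\zeta$ a scalar. Regard $\mu(Y)=\mathbf 1\cdot y$ and $\zeta$ as linear functionals. Use two modes,

$$L_{\rm start}=\{(0,(y,\zeta)):y\in\Lambda_0\},\qquad L_{\rm run}=\{((y,\zeta),(y'/2,5\zeta)):(y,y')\in\Lambda\}.$$

Let $q_0$ be the start mode and all other $q_k$ the run mode. Theorem 4.1 gives the technology and the program.

(a) Use the chain $Y_{-1}=0$, $Y_k=(0,5^k)$. The formulas in Step 4 of Theorem 4.1 are then sums of rational geometric series. From round $1$ on, they are multiplied by $25$ every two rounds.

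(b) Take a solution of (5.1), and use the chain $Y_{-1}=0$, $Y_k=(2^{-k}y_k,0)$. Its prices are positive and summable. For any feasible program, Lemma 2.1(a) gives $\sum_1^Tp_t(c'_t-c_t)\le V_T\to0$.

(c) Now (5.1) has no solution. By compactness there is $K$ such that the conditions

$$Y_0,\dots,Y_K\ge0,\qquad(0,Y_0)\in L_{\rm start},\qquad(Y_{k-1},Y_k)\in L_{\rm run}\quad(1\le k\le K)$$

imply $\mu(Y_0)\le0$. By Farkas' lemma there is an identity

$$-\mu(Y_0)=\sum_{k=0}^Kn_k\cdot Y_k+u_0\cdot Y_0+\sum_{k=1}^K(h'_k\cdot Y_k-f'_{k-1}\cdot Y_{k-1}).$$

Here $n_k\ge0$, the term $u_0\cdot Y_0$ vanishes on $L_{\rm start}$, and each term of the last sum vanishes on $L_{\rm run}$.

Put $h'_0=\mu+u_0$, $f'_K=0$, and $h'_k=f'_k=0$ for $k>K$. Comparing coefficients gives $f'_k=h'_k+n_k\ge h'_k$ for $k\le K$. Define

$$h_k=4^{-k}\big(6\zeta-\tfrac37\mu\big)+\tfrac{45}7h'_k,\qquad f_k=4^{-k}\big(6\zeta-\tfrac37\mu\big)+\tfrac{45}7f'_k.$$

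On $L_{\rm start}$ we have $h_0\cdot\beta=6\operatorname{mass}(\alpha,\beta)$. On $L_{\rm run}$ we have $\mu(\alpha)=2\mu(\beta)$ and $\zeta(\alpha)=\zeta(\beta)/5$, so for $k\ge1$,

$$h_k\cdot\beta-f_{k-1}\cdot\alpha=4^{-k}\big[3\mu(\beta)+\tfrac65\zeta(\beta)\big]=4^{-k}\operatorname{mass}(\alpha,\beta).$$

This is a rollover. Theorem 4.1(b) and Lemma 2.2 complete the proof. ∎

*Remark.* The inputs on which the machine runs for ever cannot be enumerated by an algorithm. Hence no effective list of checkable sufficient conditions covers all the efficient programs of Theorem 5.1.

One such list is the existence, for some transition length and period, of positive bounded prices that are eventually geometric. It follows that some efficient, eventually periodic programs have no prices of that form.

## 6. Undecidability: The stationary Markov case

Let $\langle\omega_t\rangle$ be a finite irreducible Markov chain, with rational transition probabilities and a given initial state. A feasible program now assigns a stock to each history of positive probability, subject to (2.1) along every path. Domination requires $c'\ge c$ after every such history, with strict inequality after at least one. A program is *stationary Markov* if $x_t$ is a function of $\omega_t$ alone. We keep $g$ the same in all states, which only strengthens the negative result.

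Lemma 2.1 applies along each path. Lemma 2.2 applies to a history-dependent variation, provided its constants are the same on all paths.

A set of instances is $\Sigma^0_2$ if membership can be written as "there is $i$ such that for all $j$ a decidable condition holds". It is $\Pi^0_2$ if its complement is $\Sigma^0_2$. It is *complete* for its class if every set in the class reduces to it by a computable map.

A *probabilistic automaton* consists of rational row-stochastic matrices $B_a$ indexed by a finite alphabet, a rational initial distribution $\pi_0$, and a vector $v_0$ of zeros and ones. For a word $w=a_1\cdots a_J$, put $\operatorname{acc}(w)=\pi_0B_{a_1}\cdots B_{a_J}v_0$. We use the following result of Chadha, Sistla and Viswanathan (2013):

*Given a probabilistic automaton and a rational $\chi\in[0,1]$, the question whether $\inf_w|\operatorname{acc}(w)-\chi|>0$ is $\Sigma^0_2$-complete.*

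**Theorem 6.1.** *Fix a rational $\delta\in(0,1)$. For interior stationary Markov programs with rational data satisfying (T.1)–(T.3), the number of goods being part of the data, efficiency is $\Pi^0_2$-complete.*

*Proof (Upper bound).* A program is inefficient exactly when there are a history and an integer $i\geq1$ such that some feasible program has $c'\ge c$ everywhere and gains at least $1/i$ at that history. Since $\Omega$ is compact, this system has a solution if and only if each of its finite-horizon truncations has one. Each truncation is decidable by Tarski's theorem. So inefficiency is $\Sigma^0_2$.

*(Lower bound).* Given an automaton and $\chi$, take its tensor square and add one absorbing state:

$$P_a=(B_a\otimes B_a)\oplus1,\qquad\pi=(\pi_0\otimes\pi_0,\,-1),$$

$$v=3\cdot\mathbf 1+\big((v_0-\chi\mathbf 1)\otimes(v_0-\chi\mathbf 1),\,0\big).$$

Let $d$ be the dimension, and write $P_w=P_{a_1}\cdots P_{a_J}$. Then $P_wv\in[2,4]^d$, and

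$$\varphi(w):=\pi P_wv=(\operatorname{acc}(w)-\chi)^2.$$

Use a start mode, a test mode, and one mode for each letter:

$$L_{\rm start}=\{(0,y):\pi\cdot y=0\},\qquad L_a=\{(P_ay/2,\,y):y\in\mathbb R^d\},\qquad L_{\rm test}=\mathbb R\,(v,0).$$

This is a scheme, since $\pi\cdot\mathbf 1=0$. Apply Theorem 4.1, and take the triples $(q,i,j)$ as Markov states.

Within a round, $j$ advances by one. At the end of a round, $i$ changes and a new mode is drawn. A test is followed by a start. Any other mode is followed by a letter or a test, all equally likely. The initial state is $(\text{test},1,N-1)$. The Markov chain is irreducible, and (4.2) is a stationary Markov program. We show that it is inefficient if and only if $\inf\varphi>0$.

*Suppose that $\inf\varphi>0$.* Put $H=16d/\inf\varphi$. Define row vectors $f_k=h_k$ according to the current mode:

$$h_k=\begin{cases}4^{-k}(\mathbf 1-H\pi)&\text{at a start},\\[2pt] \frac12(h_{k-1}+4^{-k}\mathbf 1)P_a+4^{-k}\mathbf 1&\text{at letter }a,\\[2pt] 0&\text{at a test.}\end{cases}$$

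At starts and letters, (4.1) holds with $\Gamma_k=4^{-k}$. Suppose that the latest start was in round $k_0$, and that a word $w$ of length $J$ has followed it. By induction,

$$h_{k_0+J}=4^{-k_0}2^{-J}(\xi-H\pi P_w),\qquad\xi\ge0,\quad|\xi|\le d+\tfrac32d\sum_{j=1}^J2^{-j}<3d.$$

So $|h_k|\le C2^{-k}$, with the same $C$ on every path. If round $k=k_0+J+1$ is a test, then

$$-h_{k-1}\cdot v\ge4^{-k_0}2^{-J}(16d-12d)\ge4^{-k}|v|,$$

which gives (4.1) on the line $L_{\rm test}$. We have a rollover on every path, and $h_k$ uses only the modes already observed. By Theorem 4.1(b) and Lemma 2.2, the program is inefficient.

*Suppose that $\inf\varphi=0$.* Assume that some program dominates. Choose a shortest history at which its stock differs from the given one, say at date $s$ in round $k_0$.

If that round is a test, take $y_{k_0-1}=v$, followed by zeros. If it is a letter $a$, follow a path on which a test comes next, and take $y_{k_0-1}=P_av/2$ and $y_{k_0}=v$, followed by zeros. In either case we have a chain from $k_0$ whose prices are bounded, with $p_s>0$. This contradicts Lemma 2.1(b).

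So round $k_0$ is a start. For a word $w=a_1\cdots a_J$, follow a path on which the next modes are the letters of $w$ and then a test. Put

$$y^w_{k_0+j}=2^jP_{a_{j+1}}\cdots P_{a_J}v,\qquad0\le j\le J,$$

followed by zeros. This is a chain from $k_0+1$, and its prices eventually vanish. By Lemma 2.1(a), $V_t$ is non-decreasing along the path. At the first date $T$ of round $k_0+1$ we therefore have

$$r^w_T\cdot e_T\ge0. \tag{6.1}$$

Choose words with $\varphi(w)\to0$. Pass to a subsequence along which the mode in each round is eventually constant and each $y^w_k$ converges. The limit satisfies $y_{k_0}\in[2,4]^d$ and $\pi\cdot y_{k_0}=0$. With $y_{k_0-1}=0$, it is thus a chain from $k_0$, and its prices have $p_s>0$.

Since $T>s$, Lemma 2.1(b) gives $r_T\cdot e_T<0$ along the limit path. But $e_T$ is eventually constant along the subsequence, and $r^w_T\to r_T$ by Theorem 4.1(a). This contradicts (6.1). The program is therefore efficient, and the reduction is complete. ∎

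To measure inefficiency, let the *loss* of a program be the supremum of $\sum_t2^{-t}\,\mathbb E(c'_t-c_t)$ over feasible programs with $c'\ge c$.

**Corollary 6.1.** *In the class of Theorem 6.1, neither the efficient nor the inefficient programs can be enumerated by an algorithm. No algorithm computes the loss to an arbitrarily prescribed accuracy.*

*Proof.* Neither a $\Pi^0_2$-complete set nor its complement is recursively enumerable. The loss is positive exactly for inefficient programs, so an algorithm approximating it would enumerate them. ∎

*Remark.* The upper bound in Theorem 6.1 also applies to the deterministic problem of section 5. We have shown that problem undecidable, but have not determined whether it too is $\Pi^0_2$-complete.
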